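# The Finite Field Multi-Way Relay Channel with Correlated Sources: Adversarial Noise and Zero Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite field multi-way relay channel (MWRC), $L$ users exchange correlated messages through a relay that hears a noisy sum of their inputs. Ong, Timo and Johnson found the optimal rate, in channel uses per message tuple, for memoryless noise and memoryless sources with almost balanced conditional mutual information (ABCMI). We drop the ABCMI condition and let an adversary, who knows the code and the entire past, choose the law of each source tuple and each noise symbol from given closed convex sets. If every link has two inputs that the adversary cannot confuse, their formula holds with each entropy replaced by its largest possible value. If some link has no such inputs and every user has something to learn, no rate is achievable. This gives the optimal zero-error rate in closed form whenever every user has something to learn. If, in addition, all links permit zero-error signalling and the uplink noise is uniform on its support, we find the exact error exponent of the memoryless network at all but at most $L$ rates.

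## I. Introduction

This paper studies how many channel uses $L$ users need to exchange correlated data through a relay when the sources and the noise are not governed by fixed laws. The users reach the relay over a finite field adder channel, and they hear only the relay. Our aim is to find the optimal rate of deterministic codes against an adversary who sees the messages and everything that has been received. Communication with no errors at all is an extreme case of this problem.

Earlier work on this network treats fixed laws and vanishing error. Ong, Johnson and Kellett [4] found the capacity region for independent messages, and Ong et al. [2] solved several classes of three correlated sources. For any number of users, Ong, Timo and Johnson [1] showed that the cut-set bound is tight for sources with ABCMI. Ong and Timo [3] enlarged this class and stated the general problem as open.

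The worst-case theory that we build on concerns a single sender. Shannon [5] found the zero-error capacity of a channel with noiseless feedback, and Ahlswede [7] extended his result to arbitrarily varying channels. Naor, Orlitsky and Shor [8] determined the amortized cost of interactive zero-error compression over noiseless links. Error exponents for relaying have been bounded by Tan [9], and Ling and Scarlett [10] found the zero-rate exponent of two identical hops. In the MWRC the feedback is noisy and shares the downlink with the data. Moreover, no user knows the sum that the relay has to decode.

We obtain three results: (i) the optimal rate against the adversary, with no balance condition on the sources; (ii) the optimal zero-error rate; and (iii) the exact error exponent for a class of channels that permit zero-error signalling. The first result extends to arbitrary discrete downlinks when one source law is least favourable for all users.

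Our code combines several known ideas. The relay decodes a sum of linear functions of the messages, as in [11], [12], [4]. The users decode the source and downlink codes jointly, as in Tuncel [13]. A receiver first forms a short list and then resolves it interactively, following [7], [14], [16]. Lists are bounded by the linear independence argument of Zyablov and Pinsker [15].

## II. Main Results

Logarithms are natural. We write $\hat H$ and $\hat I$ for entropy and mutual information computed from the joint type of the sequences concerned. All sets of probability mass functions (pmfs) in the model are non-empty, closed and convex.

### A. The Network Model

*1) Sources:* The tuples $W[t]=(W_1[t],\dots,W_L[t])$, $1\le t\le m$, take values in a finite set $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_L$. The conditional pmf of $W[t]$, given the earlier tuples, lies in a set $\mathcal P$. User $i$ holds $\mathbf W_i=(W_i[1],\dots,W_i[m])$ and wants $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)$.

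*2) Channel:* Let $\mathcal F$ be a field with $q$ elements. The relay is node $0$, and it receives
$$Y_0=X_1+\dots+X_L+N_0\in\mathcal F .$$
It sends $X_0$ from a finite alphabet $\mathcal X$, and user $i$ receives $Y_i$ in a finite alphabet $\mathcal Y_i$.

The *history* at time $t$ consists of $\mathbf W$ and all channel outputs before time $t$. Given the history, $N_0[t],Y_1[t],\dots,Y_L[t]$ are independent. The conditional pmf of $N_0[t]$ lies in a set $\mathcal N_0$, and that of $Y_i[t]$ lies in a set $\mathcal V_{i,x}$ when $X_0[t]=x$. Let $\mathcal V_i$ be the set of channels $V$ with $V(\cdot|x)\in\mathcal V_{i,x}$ for all $x$. Any history-dependent choice of source and channel pmfs that obeys these rules is called *admissible*.

The downlinks are *additive* if $\mathcal X=\mathcal Y_i=\mathcal F$ and $\mathcal V_{i,x}$ consists of the laws of $x+N_i$, where the pmf of $N_i$ ranges over a set $\mathcal N_i$. The network is *memoryless* if all the sets are singletons. The model of [1] is the memoryless network with additive downlinks.

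*3) Block Codes:* As in [1], codes are deterministic and may use feedback. At each time $t\le n$, a node sends a function of its own message, if it has one, and of its earlier outputs. After time $n$, each user estimates $\mathbf W$ from its message and its outputs.

*4) Achievable Rate:* Let $P_{\rm e}$ be the supremum, over admissible choices, of the probability that some user errs. Let $P^*(m,\kappa)$ be the least $P_{\rm e}$ among codes with $n=\lfloor\kappa m\rfloor$. The rate $\kappa>0$ is *achievable* if $P^*(m,\kappa)\to0$, and *zero-error achievable* if $P^*(m,\kappa)=0$ for all large $m$. In each case the *optimal* rate is the infimum of such $\kappa$. We make no claim that the infimum is attained.

### B. Statement of Main Results

For a pmf $P$ on $\mathcal X$, define
$$H_i=\max_{p\in\mathcal P}H_p(W|W_i),\qquad C_\ell=\log q-\max_{\nu\in\mathcal N_\ell}H(\nu),\qquad I_i(P)=\min_{V\in\mathcal V_i}I(P,V).$$
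Here $C_1,\dots,C_L$ are defined only for additive downlinks. We take $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 1.** *Consider an $L$-user finite field MWRC as above.*

*(a) If the network satisfies the Kiefer–Wolfowitz (KW) condition and the downlinks are additive, the optimal rate is*
$$\max_i\frac{H_i}{\min\{C_0,C_i\}}. \tag{1}$$

*(b) If the network satisfies the KW condition and a single $p\in\mathcal P$ attains all of $H_1,\dots,H_L$, then for arbitrary downlinks the optimal rate is*
$$\min_P\max_i\frac{H_i}{\min\{C_0,I_i(P)\}}. \tag{2}$$

*(c) If the KW condition fails and $H_i>0$ for every $i$, no rate is achievable.*

The KW condition is defined in Section III. It asks that each link have two inputs for which the adversary cannot produce the same output law.

For a memoryless network with additive downlinks, let $p$ be the source pmf, $\nu_\ell$ the pmf of $N_\ell$, and $\mathcal S_\ell$ the support of $\nu_\ell$. Let $\Delta_i$ be the largest number of tuples in the support of $p$ that share their $i$-th component. Write $\mathcal S-\mathcal S$ for the set of differences of elements of $\mathcal S$.

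**Corollary 1.** *Consider a memoryless network with additive downlinks and $\Delta_i\ge2$ for every $i$. If*
$$\mathcal S_\ell-\mathcal S_\ell\ne\mathcal F\quad\text{for all }\ell\in\{0,1,\dots,L\}, \tag{3}$$
*then the optimal zero-error rate is $\max_i\kappa_i$, where*
$$\kappa_i=\frac{\log\Delta_i}{\log q-\log\max\{|\mathcal S_0|,|\mathcal S_i|\}}.$$
*If (3) fails, no rate is zero-error achievable.*

To describe the error probability below the zero-error rate, we use the Gallager functions
$$E_\ell(\rho)=\rho\log q-(1+\rho)\log\sum_z\nu_\ell(z)^{\frac1{1+\rho}},\qquad
\Phi_i(\rho)=\log\sum_{a\in\mathcal W_i}\Big(\sum_{w:\,w_i=a}p(w)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$

**Theorem 2.** *In the setting of Corollary 1, assume (3). Suppose that either $N_0$ is uniform on $\mathcal S_0$, or $\log|\mathcal S_0|\le H(N_i)$ for every user $i$. Then, for every positive $\kappa\notin\{\kappa_1,\dots,\kappa_L\}$,*
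$$\lim_{m\to\infty}-\frac1m\log P^*(m,\kappa)=\min_i\,\sup_{\rho\ge0}\big[\kappa\min\{E_0(\rho),E_i(\rho)\}-\Phi_i(\rho)\big]. \tag{4}$$

All our achievability proofs rest on the next theorem, which concerns individual sequences. Its *control bits* are the heavily protected bits of Section III-B.

**Theorem 3.** *Assume the KW condition. Fix $\kappa,R,\epsilon>0$, an integer $B\ge1$ and a pmf $P$ on $\mathcal X$. For all large $m$, there is a code with $n=\lfloor\kappa m\rfloor$ and the following properties.*

*It uses $O(\log m)$ control bits, $B$ uplink data blocks and $B$ downlink data blocks, all at fixed times. Each block has length $b$, where $b/m\to\kappa/(B+1)$. The relay's input in each downlink block has a fixed type $P_b$, where $P_b\to P$.*

*All users decode correctly on every realization that satisfies these conditions:*

- [C1] *All control bits are received correctly.*
- [C2] *The noise $\mathbf z_j$ in each uplink data block satisfies $\hat H(\mathbf z_j)\le\log q-R-\epsilon$.*
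- [C3] *For each $i$, the source sequence $\mathbf w$, the relay's blocks $\mathbf x_j$ and the corresponding outputs $\mathbf y_{ij}$ of user $i$ satisfy*
$$m\big(\hat H(\mathbf w|\mathbf w_i)+\epsilon\big)\le b\sum_{j=1}^B\min\{R,\hat I(\mathbf x_j;\mathbf y_{ij})\}.$$

*Remark 1.* In the model of [1], the KW condition says only that no noise is uniform on $\mathcal F$, and (1) is the rate in [1, Theorem 1]. So that rate is a special case of Theorem 1(a), with ABCMI no longer assumed. Our code is a joint source-channel code, and we do not extend the separation statement of [1].

*Remark 2.* The code of [1] does not use feedback, but Corollary 1 is false without it. Let $q=5$ and $\mathcal S_\ell=\{0,1\}$ for all $\ell$, so that $\kappa_i=\log\Delta_i/\log(5/2)$. Suppose that the users' inputs depend only on their messages. Fix the uplink noise to zero, and fix a $\mathbf w_i$ with $\Delta_i^m$ possible completions. For zero error, the corresponding relay inputs must be distinct and form an independent set in the $n$-th strong power of the pentagon. Such a set has at most $5^{n/2}$ elements [18]. Hence $n/m\ge\log\Delta_i/\log\sqrt5>\kappa_i$.

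## III. Definition of the KW Condition

### A. Distinguishable Inputs

We apply the positivity condition of Kiefer and Wolfowitz [6] to each link.

**Definition 1.** The uplink is *distinguishing* if, for some $a\in\mathcal F$, the set $\mathcal N_0$ is disjoint from the set obtained by shifting each of its pmfs by $a$. Downlink $i$ is *distinguishing* if $\mathcal V_{i,x}\cap\mathcal V_{i,x'}=\varnothing$ for some $x,x'$. The *KW condition* holds if all $L+1$ links are distinguishing.

### B. Control Bits

**Lemma 1.** *Under the KW condition, there is a $\gamma>0$ such that, for every $s\ge1$, any node can send one bit to all other nodes in $(L+1)s$ channel uses. For every admissible choice, the probability that some node receives it incorrectly is at most $(L+1)e^{-\gamma s}$. In a memoryless network with additive downlinks satisfying (3), this probability is zero.*

*Proof.* Fix a link and the two inputs given by Definition 1. On the uplink, the speaking user sends $0$ or $a$ and the others send $0$. The two sets of output laws are disjoint, compact and convex. So there are a function $f$ and a constant $c>0$ such that $f$ has mean at most $-c$ under every law in one set and at least $c$ under every law in the other.

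The sender repeats its input $s$ times, and the receiver takes the sign of the sum of $f$ over its outputs. The Azuma–Hoeffding inequality bounds the error probability by $e^{-\gamma s}$. We use the uplink once, if the sender is a user, and then serve the $L$ downlinks in turn. Under (3), the two inputs can be chosen to have disjoint output supports, and we take $f=-1$ on one and $f=1$ on the other. ∎

A *control bit* is a bit sent by Lemma 1 with $s=\lceil\sqrt m\rceil$.

**Lemma 2.** *Fix $\Lambda$. Suppose that each user $i$ holds $v_i\in\mathcal F^d$, and that a designated node holds a list of at most $\Lambda$ vectors containing $v=\sum_iv_i$. Then $O(\log d)$ correctly received control bits, sent on a fixed schedule, let this node determine $v$.*

*Proof.* For each pair of vectors in its list, the node announces a coordinate in which they differ. It pads the announcement to $\binom\Lambda2$ coordinates. Each user then announces its own entries in these coordinates. Adding the replies gives the entries of $v$ there, and $v$ is the only list member that matches them. ∎

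## IV. Proof of Theorem 3

We use the following facts about sequences of length $b$ over an alphabet $\mathcal A$ [17, Ch. 2]:

- There are at most $(b+1)^{|\mathcal A|}$ types.
- The class of type $Q$ has between $(b+1)^{-|\mathcal A|}e^{bH(Q)}$ and $e^{bH(Q)}$ members.
- Under the i.i.d. law $\nu$, this class has probability at most $e^{-bD(Q\|\nu)}$.
- Given $\mathbf y$, at most $e^{b\hat H(\mathbf x|\mathbf y)}$ sequences have the same joint type with $\mathbf y$ as $\mathbf x$ has.

We also use the fact that any set of more than $q^{r-1}$ vectors over $\mathcal F$ contains $r$ linearly independent vectors.

Set
$$b=\Big\lfloor\frac{n-m^{2/3}}{B+1}\Big\rfloor,\qquad k=\Big\lfloor\frac{bR}{\log q}\Big\rfloor ,$$
and choose types $P_b\to P$. Embed every $\mathcal W_i$ in $\mathcal F^{d_0}$ for some fixed $d_0$. A source sequence is then a vector $\mathbf w\in\mathcal F^d$ with $d=Ld_0m$. We have $\mathbf w=\sum_i\tilde{\mathbf w}_i$, where $\tilde{\mathbf w}_i$ equals $\mathbf w_i$ on the coordinates of user $i$ and is zero elsewhere.

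### A. Lists at the Relay

Let $\mathcal Z=\{\mathbf z\in\mathcal F^b:\hat H(\mathbf z)\le\log q-R-\epsilon\}$.

**Lemma 3.** *There is a constant $\Lambda$ such that, for all large $m$, some $G\in\mathcal F^{b\times k}$ satisfies*
$$|\{u\in\mathcal F^k:\mathbf y-Gu\in\mathcal Z\}|\le\Lambda\quad\text{for every }\mathbf y\in\mathcal F^b .$$

*Proof.* Draw $G$ uniformly. The images of $r$ linearly independent vectors are independent and uniform. Also, $|\mathcal Z|q^{-b}\le(b+1)^qe^{-b(R+\epsilon)}$. So the probability that one of the $q^b$ lists contains $r$ linearly independent vectors is at most
$$q^b\big(q^k|\mathcal Z|q^{-b}\big)^r\le q^b\big((b+1)^qe^{-b\epsilon}\big)^r .$$
This tends to zero if $r\epsilon>\log q$. Take $\Lambda=q^{r-1}$. ∎

### B. Lists at the Users

For $1\le j\le B$, take a matrix $A_j\in\mathcal F^{k\times d}$ and a codebook $\{\mathbf x_j(u):u\in\mathcal F^k\}$ of words of type $P_b$. Given a user $i$, a message $\mathbf w_i$ and output blocks $\mathbf y=(\mathbf y_1,\dots,\mathbf y_B)$, put
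$$\psi_j(\mathbf v)=\exp\big(b\min\{R,\hat I(\mathbf x_j(A_j\mathbf v);\mathbf y_j)\}\big),$$
$$\mathcal L_i(\mathbf w_i,\mathbf y)=\Big\{\mathbf v\in\mathcal W^m:\ \mathbf v_i=\mathbf w_i,\ \ \prod_{j=1}^B\psi_j(\mathbf v)\ge e^{m(\hat H(\mathbf v|\mathbf v_i)+\epsilon)}\Big\}.$$

**Lemma 4.** *There is a constant $\Lambda$ such that, for all large $m$, the matrices and codebooks can be chosen with $|\mathcal L_i(\mathbf w_i,\mathbf y)|\le\Lambda$ for every $(i,\mathbf w_i,\mathbf y)$.*

*Proof.* Draw all matrices uniformly, and all codewords uniformly from the type class, independently. Fix $(i,\mathbf w_i,\mathbf y)$. For a uniform word $\mathbf X$ of type $P_b$, summing over joint types gives
$$\mathbb E\,e^{b\hat I(\mathbf X;\mathbf y_j)}\le(b+1)^c,\qquad c=|\mathcal X|\big(1+\max_i|\mathcal Y_i|\big). \tag{5}$$

Fix linearly independent $\mathbf v^1,\dots,\mathbf v^r\in\mathcal W^m$ with $i$-th component $\mathbf w_i$, and fix $j$. Reveal the pairs $(A_j\mathbf v^a,\mathbf x_j(A_j\mathbf v^a))$ for $a=1,\dots,r$ in order. Given the earlier pairs, $A_j\mathbf v^a$ is uniform on $\mathcal F^k$. There are two cases:

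- It repeats an earlier value. This has probability at most $rq^{-k}\le rqe^{-bR}$, and $\psi_j(\mathbf v^a)\le e^{bR}$.
- It is a new value. Then its codeword is independent of everything revealed, and (5) applies.

The conditional mean of $\psi_j(\mathbf v^a)$ is therefore at most $M=rq+(b+1)^c$. Different values of $j$ use independent draws, so
$$\mathbb E\prod_{a=1}^r\prod_{j=1}^B\psi_j(\mathbf v^a)\le M^{rB}.$$
By Markov's inequality, all $r$ vectors are in the list with probability at most
$$\prod_{a=1}^r M^Be^{-m(\hat H(\mathbf v^a|\mathbf w_i)+\epsilon)}.$$

Summing over joint types gives $\sum_{\mathbf v:\,\mathbf v_i=\mathbf w_i}e^{-m\hat H(\mathbf v|\mathbf w_i)}\le(m+1)^{|\mathcal W|}$. Hence the list contains $r$ linearly independent vectors with probability at most
$$\big(M^B(m+1)^{|\mathcal W|}e^{-m\epsilon}\big)^r .$$
There are at most $e^{Km}$ triples $(i,\mathbf w_i,\mathbf y)$, where $K$ does not depend on $r$ or $m$. Fix $r>K/\epsilon$. Since $M$ is polynomial in $m$, the union bound over all triples tends to zero. Take $\Lambda=q^{r-1}$. ∎

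### C. Combining the Two Codes

Fix the codes of Lemmas 3 and 4. Transmission consists of $B+1$ periods of length $b$, with pauses for control bits.

In period $j\le B$, user $i$ sends $GA_j\tilde{\mathbf w}_i$. The relay receives $Gu_j+\mathbf z_j$, where $u_j=A_j\mathbf w$, and forms the list of Lemma 3. In the pause that follows, it applies Lemma 2 to the summands $A_j\tilde{\mathbf w}_i$ and obtains an estimate $\hat u_j$. It sends $\mathbf x_j(\hat u_j)$ in period $j+1$.

After the last period, each user $i$ forms its list $\mathcal L_i$. The users then apply Lemma 2 in turn, with summands $\tilde{\mathbf w}_1,\dots,\tilde{\mathbf w}_L$. Whenever a step has no valid outcome, a node uses a fixed default value.

Lemma 2 is used $B+L$ times. This takes $O(\log m)$ control bits and $O(\sqrt m\log m)$ channel uses, which is less than $m^{2/3}$ for large $m$. So the code fits in $n$ uses.

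Now assume C1–C3. By C2, each $u_j$ is in the relay's list, and by C1 the relay finds it. Condition C3 then says exactly that $\mathbf w\in\mathcal L_i$ for every $i$. By C1, every user finds $\mathbf w$. ∎

## V. Proof of Theorem 1

We first check that (2) equals (1) for additive downlinks. Using a maximum-entropy noise law for every input shows that $I_i(P)\le C_i$. If $P$ is uniform and $V\in\mathcal V_i$, then
$$I(P,V)=\log q-H(X_0|Y_i)\ge\log q-H(Y_i-X_0)\ge C_i,$$
because the law of $Y_i-X_0$ is a mixture of members of $\mathcal N_i$. So the uniform pmf maximizes every $I_i$, with value $C_i$.

In general, each $I_i$ is continuous and concave. The value (2) is the least $\kappa$ for which some $P$ satisfies
$$H_i\le\kappa\min\{C_0,I_i(P)\}\quad\text{for all }i. \tag{6}$$

### A. Necessary Conditions

**Lemma 5.** *Let the source be i.i.d. with any pmf $p$. Let the uplink noise pmfs $\mu_1,\dots,\mu_n$ and the downlink channels at all times be fixed in advance. If user $i$ errs with probability $\delta$, then for every $0\le\tau\le n$,*
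$$mH_p(W|W_i)\le\sum_{t\le\tau}\big(\log q-H(\mu_t)\big)+\sum_{t>\tau}I(X_0[t];Y_i[t])+\log2+\delta m\log|\mathcal W| .$$

*Proof.* By Fano's inequality, it suffices to bound $I(\mathbf W;Y_0^\tau,Y_i^n|\mathbf W_i)$ by the two sums. Expand it by the chain rule in order of time. The conditioning variable at time $t$ is $U_t=(\mathbf W_i,Y_0^{\min\{t-1,\tau\}},Y_i^{t-1})$.

For $t\le\tau$, the variable $U_t$ determines $X_0[t]$. So $Y_i[t]$ is independent of $(\mathbf W,Y_0[t])$ given $U_t$, and the $t$-th term is
$$I(\mathbf W;Y_0[t]\,|\,U_t)\le\log q-H(Y_0[t]\,|\,\text{history})=\log q-H(\mu_t).$$
For $t>\tau$, the Markov chain $(\mathbf W,U_t)-X_0[t]-Y_i[t]$ bounds the $t$-th term by $I(X_0[t];Y_i[t])$. ∎

*1) Parts (a) and (b):* Let $\kappa$ be achievable. Apply Lemma 5 with $\tau=n$, a source attaining $H_i$, and a noise law attaining $C_0$. This gives $H_i\le\kappa C_0$. For additive downlinks, $\tau=0$ likewise gives $H_i\le\kappa C_i$. This proves necessity in (a).

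For (b), use the source pmf that attains every $H_i$, and fix a pmf $\lambda$ on the users. The function $\sum_i\lambda_iI(P,V_i)$ is continuous, concave in $P$, and convex in $(V_1,\dots,V_L)\in\prod_i\mathcal V_i$. By the minimax theorem, there are channels $V_i^\lambda\in\mathcal V_i$ with
$$\max_P\sum_i\lambda_iI(P,V_i^\lambda)=\max_P\sum_i\lambda_iI_i(P).$$
Apply Lemma 5 with these channels and $\tau=0$, and average over $i$ with weights $\lambda_i$. Letting $m\to\infty$ gives
$$\max_P\sum_i\lambda_i\big(\kappa I_i(P)-H_i\big)\ge0 .$$
This holds for every $\lambda$. A second use of the minimax theorem gives one $P$ with $H_i\le\kappa I_i(P)$ for all $i$. Thus (6) holds.

*2) Part (c):* Choose $i$ such that the uplink or downlink $i$ is not distinguishing, and call that link *bad*. For the uplink, regard the sum of the users' symbols as its input. For each unordered pair of inputs $x,x'$ to the bad link, possibly equal, fix an output law $\pi_{\{x,x'\}}$ that is allowed for both.

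Draw $\mathbf W$ i.i.d. from a $p\in\mathcal P$ with $H_p(W|W_i)>0$. Let $\mathbf W'$ be a conditionally independent copy given $\mathbf W_i$. Then $\mathbf W_i'=\mathbf W_i$ and $\Pr\{\mathbf W'=\mathbf W\}\to0$.

Run two copies of the network, one on each source sequence. When the inputs to the bad link are $x$ and $x'$, give both copies the same output, drawn from $\pi_{\{x,x'\}}$. Use fixed allowed laws on the other links. If the uplink is bad, the relay sends the same symbols in both copies, so we can give user $i$ the same outputs in this case too.

The first copy, viewed alone, is admissible. Indeed, given its own history, the output of the bad link has a mixture of allowed laws. The other links have their fixed laws and are independent of it.

User $i$ makes the same estimate in both copies, and the construction is symmetric. Hence $2P_{\rm e}\ge\Pr\{\mathbf W\ne\mathbf W'\}\to1$, whatever the value of $n$.

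### B. Sufficient Conditions

Assume the KW condition, and let $\kappa$ exceed (2). The uniform pmf is invariant under shifts, so it is not in $\mathcal N_0$, and $C_0>0$. No channel in $\mathcal V_i$ has all rows equal, so $I_i(P)>0$ when $P$ has full support. By perturbing a minimizer in (2), we obtain a $P$ of full support for which every inequality in (6) is strict.

Choose $\epsilon>0$ and $B$ such that $R=C_0-2\epsilon$ is positive and
$$H_i+3\epsilon\le\frac{\kappa B}{B+1}\big(\min\{C_0,I_i(P)\}-2\epsilon\big)\quad\text{for all }i. \tag{7}$$
Use the code of Theorem 3. By Lemma 1, C1 fails with probability $O(e^{-\gamma\sqrt m}\log m)$.

The number of occurrences of a letter, minus the sum of its conditional probabilities given the past, is a martingale with increments bounded by one. By the Azuma–Hoeffding inequality and convexity, the following statements hold with probability tending to one, uniformly over admissible choices. Each holds up to an error of $m^{-1/4}$ in every entry.

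- The type of $\mathbf W$ is a member of $\mathcal P$.
- The type of each $\mathbf z_j$ is a member of $\mathcal N_0$.
- The joint type of each $(\mathbf x_j,\mathbf y_{ij})$ is $P_b(x)V(y|x)$ for some $V\in\mathcal V_i$. Here $V(\cdot|x)$ is the average conditional output law over the times in the block at which $x$ is sent.

Entropy is uniformly continuous. So for large $m$ these statements imply
$$\hat H(\mathbf w|\mathbf w_i)\le H_i+\epsilon,\qquad\hat H(\mathbf z_j)\le\log q-C_0+\epsilon,\qquad\hat I(\mathbf x_j;\mathbf y_{ij})\ge I_i(P)-\epsilon .$$
The second inequality is C2. The first and third, together with (7), give C3 for large $m$. Hence $P_{\rm e}\to0$, and Theorem 1 is proved. ∎

### C. Proof of Corollary 1

Enlarge the memoryless network by letting $\mathcal P$ contain all pmfs on the support of $p$, and $\mathcal N_\ell$ all pmfs on $\mathcal S_\ell$. A zero-error code for the memoryless network has $P_{\rm e}=0$ in the enlarged one. Any other code has $P_{\rm e}=1$ there, because point masses can force a realization on which it errs. So zero-error achievability in the first network is the same as achievability in the second.

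In the enlarged network, $H_i=\log\Delta_i$ and $C_\ell=\log q-\log|\mathcal S_\ell|$. Link $\ell$ is distinguishing exactly when $\mathcal S_\ell$ is disjoint from one of its translates, that is, when $\mathcal S_\ell-\mathcal S_\ell\ne\mathcal F$. Now apply parts (a) and (c) of Theorem 1. ∎

## VI. Proof of Theorem 2

We use the standard variational formulas
$$E_\ell(\rho)=\min_Q\big[D(Q\|\nu_\ell)+\rho(\log q-H(Q))\big],\qquad\Phi_i(\rho)=\max_Q\big[\rho H_Q(W|W_i)-D(Q\|p)\big]. \tag{8}$$
With $\alpha=1/(1+\rho)$, the optimizers are
$$Q_\ell(z)\propto\nu_\ell(z)^\alpha,\qquad Q_W(w)\propto p(w)^\alpha\Big(\sum_{v:\,v_i=w_i}p(v)^\alpha\Big)^\rho .$$
Differentiation gives
$$E_\ell'(\rho)=\log q-H(Q_\ell),\qquad\Phi_i'(\rho)=H_{Q_W}(W|W_i)>0. \tag{9}$$
The last inequality holds because $Q_W$ has the same support as $p$ and $\Delta_i\ge2$.

By (8), $E_\ell$ is concave and $\Phi_i$ is convex. Also, as $\rho\to\infty$,
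$$E_\ell(\rho)/\rho\to\log(q/|\mathcal S_\ell|),\qquad\Phi_i(\rho)/\rho\to\log\Delta_i .$$
Let $e_i(\kappa)$ denote the supremum in (4). It is infinite for $\kappa>\kappa_i$. On $(0,\kappa_i)$ it is finite and convex, and hence continuous.

### A. Upper Bound on the Exponent

We use a change of measure in the manner of the sphere-packing bound; see [9] for a relay version. It suffices to bound the exponent by $e_i(\kappa)$ for each $i$ with $\kappa<\kappa_i$.

Fix $\kappa'\in(\kappa,\kappa_i)$. The concave function $\kappa'\min\{E_0,E_i\}-\Phi_i$ tends to $-\infty$, so it has a maximizer $\rho\ge0$. First-order optimality gives a $\theta\in[0,1]$ such that, at this $\rho$,
$$\theta E_0+(1-\theta)E_i=\min\{E_0,E_i\},\qquad g:=\kappa'\big[\theta E_0'+(1-\theta)E_i'\big]-\Phi_i'\le0,\qquad\rho g=0 .$$

Let $\tau=\lfloor\theta n\rfloor$. Define a new product law $\mathbb Q$ on the sources and noises by three changes to the true law $\mathbb P$:

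- The source tuples have pmf $Q_W$.
- $N_0[t]$ has pmf $Q_0$ for $t\le\tau$.
- $N_i[t]$ has pmf $Q_i$ for $t>\tau$.

Since $g\le0$ and $\kappa<\kappa'$, equation (9) gives
$$H_{Q_W}(W|W_i)>\kappa\big[\theta(\log q-H(Q_0))+(1-\theta)(\log q-H(Q_i))\big].$$
Under $\mathbb Q$ we have $I(X_0[t];Y_i[t])\le\log q-H(Q_i)$ for $t>\tau$. So by Lemma 5, there is a $c>0$ such that every code errs with $\mathbb Q$-probability at least $c$ when $m$ is large.

By the law of large numbers, $\frac1m\log(d\mathbb Q/d\mathbb P)$ converges in $\mathbb Q$-probability to
$$D^*=D(Q_W\|p)+\kappa\big[\theta D(Q_0\|\nu_0)+(1-\theta)D(Q_i\|\nu_i)\big].$$
This likelihood ratio does not depend on the code. Therefore $P^*(m,\kappa)\ge(c-o(1))e^{-m(D^*+\eta)}$ for every $\eta>0$.

Replacing $\kappa$ by $\kappa'$ cannot decrease $D^*$. By (8) and (9), it follows that
$$D^*\le\kappa'\min\{E_0(\rho),E_i(\rho)\}-\Phi_i(\rho)-\rho g=e_i(\kappa').$$
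Letting $\eta\downarrow0$ and $\kappa'\downarrow\kappa$ bounds the upper limit in (4) by $e_i(\kappa)$.

### B. Lower Bound on the Exponent

Put $R_0=\log(q/|\mathcal S_0|)$, which is positive by (3). Use Theorem 3 with $0<\epsilon<R_0$, $R=R_0-\epsilon$ and uniform $P$. Then C1 and C2 hold surely.

Let $\mathbf z_{ij}$ be the noise of user $i$ in downlink block $j$. We have $\hat I(\mathbf x_j;\mathbf y_{ij})\ge H(P_b)-\hat H(\mathbf z_{ij})$ and $H(P_b)\to\log q$. So, for large $m$, C3 can fail for user $i$ only if
$$m\big(\hat H(\mathbf w|\mathbf w_i)+2\epsilon\big)>b\sum_{j=1}^B\min\{R,\log q-\hat H(\mathbf z_{ij})\}. \tag{10}$$

Summing over types and using (8) gives, for every $\rho\ge0$,
$$\mathbb E\,e^{\rho m\hat H(\mathbf W|\mathbf W_i)}\le(m+1)^{|\mathcal W|}e^{m\Phi_i(\rho)},$$
$$\mathbb E\,e^{-\rho b\min\{R,\,\log q-\hat H(\mathbf z_{ij})\}}\le e^{-\rho bR}+(b+1)^qe^{-bE_i(\rho)} .$$
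The source and the noise blocks are independent. By Markov's inequality, the probability of (10) therefore decays with exponent at least
$$\frac{\kappa B}{B+1}\min\{\rho R,E_i(\rho)\}-\Phi_i(\rho)-2\rho\epsilon .$$

The code does not depend on $\rho$, so we may fix a separate $\rho$ for each user. Take a union bound over the users, let $\epsilon\downarrow0$ and $B\to\infty$, and then optimize each $\rho$. The lower limit in (4) is thus at least
$$\min_i\,\sup_{\rho\ge0}\big[\kappa\min\{\rho R_0,E_i(\rho)\}-\Phi_i(\rho)\big]. \tag{11}$$

If $N_0$ is uniform on $\mathcal S_0$, then $E_0(\rho)=\rho R_0$. If instead $\log|\mathcal S_0|\le H(N_i)$ for all $i$, then (8) gives
$$E_i(\rho)\le\rho\big(\log q-H(N_i)\big)\le\rho R_0\le E_0(\rho).$$
In both cases (11) equals the right side of (4). ∎

*Remark 3.* The hypothesis on $N_0$ in Theorem 2 was used only in the last step. Without it, the exponent lies between (11) and the right side of (4), and we have not determined its value. Similarly, under the KW condition every rate above (2) is achievable for every $\mathcal P$ and all downlinks. We have proved (2) optimal only in cases (a) and (b) of Theorem 1.
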